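# Bounding the CVaR of a Gaussian Mixture via a Gaussian Surrogate: Exact Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

If the CDFs of $X$ and $Y$ differ by at most $\epsilon$, existing results control $\operatorname{CVaR}_\alpha(X)$ through $Y$ with an error of order $\epsilon/\alpha$, and the upper bound is trivial for $\alpha\le\epsilon$. We determine how far this can be improved when $Y$ is a fixed Gaussian, or a fixed finite Gaussian mixture, and $X$ is an untruncated Gaussian mixture with bounded means, bounded variances and any number of components. We assume that the components of $X$ may be both narrower and wider than the widest component of $Y$, and may lie on either side of its mean. For $\alpha=\epsilon^\gamma$ and $\epsilon\to0$, the worst-case error has three regimes. Up to a first threshold in $\gamma$, the rate $\epsilon/\alpha$ has the optimal exponent. Between the first threshold and a second one, which exceeds 1, the error is a strictly smaller power of $\epsilon$, which we compute. Beyond the second threshold the error diverges, and we compute the limiting ratio of the two CVaRs. The lower bounds hold even when $X$ and $Y$ have the same mean and variance.

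## 1 Introduction

Conditional Value-at-Risk (CVaR) is the average loss over the worst $\alpha$-fraction of outcomes (Rockafellar and Uryasev 2000). In risk-averse planning, the loss distribution is often expensive to simulate and is replaced by a simpler surrogate. The events that matter for safety may be much rarer than the accuracy to which the surrogate was validated. It is therefore important to know how far into the tail such a validation reaches.

Pariente and Indelman (2025, 2026) bound $\operatorname{CVaR}_\alpha(X)$ through an auxiliary variable $Y$ whose CDF is within $\epsilon$ of that of $X$, and recover the inequalities of Thomas and Learned-Miller (2019) as a special case. They obtain tighter bounds when a non-uniform discrepancy $g(x)$ is available. Their main example replaces a truncated Gaussian mixture by a truncated, moment-matched Gaussian. Over all distributions in a CDF band, bounds obtained by shifting the CDF are optimal (Liang and Luo 2023). A Gaussian mixture cannot follow the edge of such a band, however, so the example leaves room for improvement.

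In this paper, we measure that room for untruncated mixtures with bounded parameters. There are three contributions:

1. We show that a uniform discrepancy automatically implies a non-uniform one with Gaussian decay (Theorem 4.1).
2. For a fixed surrogate and $\alpha=\epsilon^\gamma$, we find the exact exponent of the worst-case CVaR error as $\epsilon\to0$, and the exact value of $\gamma$ beyond which no method can make the error vanish (Theorem 4.2).
3. We show that this last threshold is strictly smaller than the one produced by adding a wide component of weight $\epsilon$. That simple example gives the correct threshold if the number of components is bounded, or if the surrogate is Gaussian and all means coincide (Theorem 5.1).

For instance, let $Y=N(0,1)$, and let $X$ range over mixtures with means in $[-1,1]$ and variances in $[0,2]$. The rate $\epsilon/\alpha$ has the optimal exponent exactly for $\gamma\le2/\pi$. At $\alpha=\epsilon$ the worst-case error is $\epsilon^{1/6+o(1)}$, and for $\gamma>4/3$ it diverges.

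The closest results on mixtures compare divergences between Gaussian location mixtures with a common variance (Jia, Polyanskiy, and Wu 2023; Jung and Gao 2026). They do not cover unequal variances. Our problem is also one of stable extrapolation, as in Batenkov, Demanet, and Mhaskar (2019). In particular, Brown and Grabovsky (2024) found an arcsine exponent for extrapolating completely monotone functions beyond an interval, and studied perturbations of a single exponential. Such functions correspond to mixtures with a common mean, whereas our thresholds depend on the means being free.

The tools we use are classical: rational interpolation and Green potentials (Walsh 1935; Saff and Totik 1997), the non-identifiability of location-scale mixtures (Teicher 1960), and the parabolic Harnack inequality (Moser 1964). Complete proofs are in the supplemental material.

## 2 Preliminaries

We write $F_X$ for the CDF of $X$ and $\operatorname{VaR}_\alpha(X)$ for its $(1-\alpha)$-quantile. For integrable $X$,

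$$
\operatorname{CVaR}_\alpha(X)=\min_{x\in\mathbb R}\Big\{x+\frac1\alpha\mathbb E(X-x)^+\Big\},\tag{1}
$$

and the minimum is attained at $\operatorname{VaR}_\alpha(X)$. Define

$$
\Delta(x)=\mathbb E(X-x)^+-\mathbb E(Y-x)^+=\int_x^\infty(F_Y-F_X).
$$

Evaluating (1) at the two minimizers gives

$$
\Delta(\operatorname{VaR}_\alpha(X))\le\alpha\big[\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)\big]\le\Delta(\operatorname{VaR}_\alpha(Y)).\tag{2}
$$

The following result is our point of comparison.

**Theorem 2.1 (Pariente and Indelman 2025).** *Suppose that $X,Y\le b$ almost surely and $F_Y-F_X\le\epsilon$. If $\alpha>\epsilon$, then*

$$
\operatorname{CVaR}_\alpha(X)\le\frac\epsilon\alpha\,b+\Big(1-\frac\epsilon\alpha\Big)\operatorname{CVaR}_{\alpha-\epsilon}(Y).
$$

*If $\alpha\le\epsilon$, the bound is $b$.*

For variables with uniformly Gaussian tails and $\|F_X-F_Y\|_\infty\le\epsilon\le1/2$, the corresponding estimate follows from (2):

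$$
|\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)|\le\frac1\alpha\int|F_X-F_Y|\le C\,\frac\epsilon\alpha\sqrt{\ln(1/\epsilon)}.\tag{3}
$$

Gaussian tails alone do not help at levels $\alpha\le\epsilon$. Indeed, take $Y=N(0,1)$ and double its value whenever it exceeds $\operatorname{VaR}_\epsilon(Y)$. The CDF moves by at most $\epsilon$, while $\operatorname{CVaR}_\alpha$ doubles for every $\alpha\le\epsilon$.

## 3 Problem Formulation

Fix $M>0$ and $0\le q<1<V$, and put $a=1/V$. Let $\mathcal M$ be the class of distributions

$$
\int N(\mu,v)\,d\pi(\mu,v),\qquad \pi\text{ a probability measure on }[-M,M]\times[q,V].
$$

Here $v$ is the variance, and $N(\mu,0)$ is a point mass. We write $X\in\mathcal M$ if the law of $X$ has this form, and $\pi_X$ for any one of its mixing measures.

A *surrogate* is a finite mixture $Y\in\mathcal M$ whose largest component variance equals 1 and is attained by a component with mean in $(-M,M)$. The value 1 only fixes the unit of measurement, and $Y=N(0,1)$ is the basic case. Define

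$$
\mathcal B_\epsilon(Y)=\{X\in\mathcal M:\|F_X-F_Y\|_\infty\le\epsilon\}.
$$

The smallest valid upper bound that uses only $Y$, $\epsilon$ and membership in $\mathcal M$ is the supremum of $\operatorname{CVaR}_\alpha(X)$ over $\mathcal B_\epsilon(Y)$. We seek its distance from $\operatorname{CVaR}_\alpha(Y)$.

The answer involves the normalized elliptic integral

$$
\omega_q(t)=\frac1{K(q)}\int_0^t\frac{ds}{\sqrt{(1-s^2)(1-q^2s^2)}},\qquad 0\le t\le1,
$$

where $K(q)$ is chosen so that $\omega_q(1)=1$. This function is increasing and strictly convex, and $\omega_0(t)=\frac2\pi\arcsin t$. We abbreviate $\omega=\omega_q$.

## 4 Theoretical CVaR Bounds

We first convert a uniform discrepancy into a non-uniform one.

**Theorem 4.1.** *For every $t\in(0,a)$ and $\eta>0$ there is $\epsilon_0>0$, depending only on $t,\eta,M,q,V$, with the following property. Let $X,Y\in\mathcal M$, where all component variances of $Y$ are at most 1. If $\|F_X-F_Y\|_\infty\le\epsilon\le\epsilon_0$, then*

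$$
|F_X(x)-F_Y(x)|\le\epsilon^{\,1-\omega(t)-\eta}\,e^{-tx^2/2}\qquad\text{for all }x\in\mathbb R.
$$

The parameter $t$ trades accuracy at the center for decay in the tail. Optimizing it at the level $\alpha=\epsilon^\gamma$ leads to

$$
\theta(\gamma)=\max_{0\le t\le a}\{1-\omega(t)-\gamma(1-t)\},\qquad \gamma_*=\frac{1-\omega(a)}{1-a}.
$$

By strict convexity, $(1-\omega(t))/(1-t)$ is strictly increasing. Hence $\gamma_*>1$, and $\theta(\gamma)>0$ exactly when $\gamma<\gamma_*$. Our main result shows that the resulting CVaR bounds are sharp.

**Theorem 4.2.** *Fix a surrogate $Y$ and $\gamma>0$. Let $\alpha=\epsilon^\gamma$ and $\epsilon\to0$.*

1. ***Vanishing error.*** *If $\gamma<\gamma_*$, then*
$$
\sup_{X\in\mathcal B_\epsilon(Y)}|\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)|=\epsilon^{\,\theta(\gamma)+o(1)}.
$$

2. ***Limiting ratio.*** *If $\gamma\ge\gamma_*$, then*
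$$
\sup_{X\in\mathcal B_\epsilon(Y)}\frac{\operatorname{CVaR}_\alpha(X)}{\operatorname{CVaR}_\alpha(Y)}\longrightarrow\sqrt{V\Big(1-\frac{1-\omega(a)}\gamma\Big)}.
$$
*The limit exceeds 1 when $\gamma>\gamma_*$.*

3. ***Extremal mixtures.*** *For every $\eta>0$ there is $C$ such that, for all small $\epsilon$, some $X\in\mathcal B_\epsilon(Y)$ has at most $C\ln(1/\epsilon)$ components, has the same mean and variance as $Y$, and satisfies the following. In case 1, $\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)\ge\epsilon^{\theta(\gamma)+\eta}$. In case 2, the ratio is at least the stated limit minus $\eta$.*

*Proof sketch.* For the upper bound, we build a test function whose expectation is tiny under every component of variance at most 1 and positive under every wider component. It shows that components of variance at least $v>1$ have total weight at most $\epsilon^{1-\omega(1/v)-o(1)}$. Rational interpolation in the variable $1/v$ then gives Theorem 4.1.

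For the lower bound, we add a component of variance $V$ with weight about $\epsilon^{1-\omega(a)}$, which is much larger than $\epsilon$. We cancel its effect on the CDF by a signed combination of narrow Gaussians. The negative weights can be absorbed because a Gaussian is itself an exact mixture of narrower Gaussians with means in $[-M,M]$. The full argument is in the supplemental material. $\square$

Since $\omega'(0)=1/K(q)$ and $\operatorname{CVaR}_\alpha(Y)\sim\sqrt{2\ln(1/\alpha)}$, the theorem gives the following comparison with (3).

| Range of $\gamma$ | Worst-case error | Consequence |
|---|---|---|
| $\gamma\le1/K(q)$ | $(\epsilon/\alpha)\,\epsilon^{o(1)}$ | The exponent in (3) is optimal. |
| $1/K(q)<\gamma<\gamma_*$ | $\epsilon^{\theta(\gamma)+o(1)}$, with $\theta(\gamma)>\max(0,1-\gamma)$ | The bound (3) loses a power of $\epsilon$. |
| $\gamma>\gamma_*$ | of order $\sqrt{\ln(1/\epsilon)}$ | No valid upper bound is accurate, even in ratio. |

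When the variances have no positive lower limit ($q=0$), the two thresholds are elementary:

$$
\frac1{K(0)}=\frac2\pi,\qquad\gamma_*=\frac2\pi\cdot\frac{V}{V-1}\arccos\frac1V.
$$

The exponents do not depend on $M$, and they depend on the surrogate only through its largest component variance.

## 5 Restricted Mixtures

The obvious way to hide tail risk is the contaminated law $(1-\epsilon)\operatorname{Law}(Y)+\epsilon N(0,V)$. For the limiting ratio, this is the worst case in two smaller classes.

**Theorem 5.1.** *Fix a surrogate $Y$ and $\gamma>0$, and let $\alpha=\epsilon^\gamma$. Restrict $\mathcal B_\epsilon(Y)$ in either of the following ways:*

1. *$X$ has at most $m$ components, where $m$ is fixed and exceeds the number of components of $Y$;*
2. *$Y=N(0,1)$, and all components of $X$ have mean zero.*

*Then, as $\epsilon\to0$, the supremum of $\operatorname{CVaR}_\alpha(X)/\operatorname{CVaR}_\alpha(Y)$ converges to $\sqrt{\max\{1,V(1-1/\gamma)\}}$.*

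In these classes the ratio departs from 1 at $\gamma=1/(1-a)$. Allowing both logarithmically many components and an arbitrarily short interval of means multiplies this threshold by $1-\omega(a)$. For $q=0$ and $V=2$, it falls from $2$ to $4/3$.

## 6 Conclusions

For Gaussian mixtures with bounded parameters near a fixed surrogate, we determined the exact exponent of the CVaR error that a uniform CDF discrepancy permits. The rate $\epsilon/\alpha$ has the best possible exponent at moderate levels, even with two matched moments. The restriction $\alpha>\epsilon$ can be relaxed to $\alpha=\epsilon^\gamma$ for every $\gamma<\gamma_*$, and for no $\gamma>\gamma_*$.

The results are asymptotic in $\epsilon$, and we have not made their constants explicit. They do not cover truncated mixtures. At $\gamma=\gamma_*$ they give the limiting ratio but not the additive error.

# Supplemental Material

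## A Proofs

Throughout, $L=\ln(1/\epsilon)$, and $\lambda=1/v$ denotes the precision of a component. We write $\varphi_{\mu,\lambda}$ for the density of $N(\mu,1/\lambda)$ and $\bar\Phi$ for the standard Gaussian tail function. Constants $c,C$ and terms $o(1)$ may depend on the fixed parameters. In the proof of Theorem 4.1 they are uniform in $X$, $Y$ and $x$.

### A.1 A rational function that is small on an interval

Fix $0<c_1<c_2<\infty$ and $\beta\in(0,1]$. Define a measure on $[c_1,c_2]$, and its potential on $\operatorname{Re}z\ge0$, by

$$
d\nu(s)=\frac{\beta c_2}{\pi K(c_1/c_2)}\frac{ds}{\sqrt{(s^2-c_1^2)(c_2^2-s^2)}},\qquad G(z)=\int\ln\Big|\frac{s+z}{s-z}\Big|\,d\nu(s).
$$

The density of $\nu$ has an integrable $3/2$ power, so $G$ is continuous. Also $G(0)=0$, and $G(z)\to0$ as $|z|\to\infty$.

The substitution $u=s^2$ and the Stieltjes transform of the arcsine law give

$$
\int\frac{2s}{s^2-z^2}\,d\nu(s)=\frac{\beta c_2}{K(c_1/c_2)\sqrt{(c_1^2-z^2)(c_2^2-z^2)}}.
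$$

The left side is the derivative of $\int\ln\frac{s+z}{s-z}\,d\nu(s)$, and the right side has purely imaginary boundary values on $(c_1,c_2)$. Therefore

$$
G(t)=\beta\,\omega_{c_1/c_2}(t/c_1)\ \text{ on }[0,c_1],\qquad G=\beta\ \text{ on }[c_1,c_2].\tag{4}
$$

Let $n=\lfloor L\,\nu([c_1,c_2])\rfloor$. Define $t_1<\dots<t_n$ by $\nu([c_1,t_j])=j/L$, and set

$$
B(z)=\prod_{j=1}^n\frac{t_j-z}{t_j+z}.
$$

Then $|B|=1$ on the imaginary axis. For $s,t>0$, the ratio $|s+t+i\tau|/|s-t-i\tau|$ is strictly decreasing in $|\tau|$. Hence so are $G(t+i\tau)$ and $1/|B(t+i\tau)|$.

**Lemma A.1.**

1. *Uniformly on compact subsets of $\operatorname{Re}z>0$, we have $|B(z)|\le\epsilon^{G(z)-o(1)}$. On compact subsets that also avoid $[c_1,c_2]$, we have $|B(z)|=\epsilon^{G(z)+o(1)}$.*
2. *For every $j$, $|B'(t_j)|\ge\epsilon^\beta/(2c_2)$.*

*Proof.* Put $k_z(s)=\ln|(s+z)/(s-z)|\ge0$, so that $-\ln|B(z)|=\sum_jk_z(t_j)$. The measures $L^{-1}\sum_j\delta_{t_j}$ converge weakly to $\nu$. Away from the interval the kernel is jointly continuous, which gives the equality in part 1.

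For the inequality, apply the same argument to $\min(k_z,H)$ and let $H\to\infty$. The truncated potentials converge to $G$ uniformly on compact sets, by Dini's theorem.

For part 2, the kernel $k=k_{t_j}$ increases on $(0,t_j)$ and decreases on $(t_j,\infty)$. Thus $k(t_i)\le L\int_{t_i}^{t_{i+1}}k\,d\nu$ for $i<j$, and $k(t_i)\le L\int_{t_{i-1}}^{t_i}k\,d\nu$ for $i>j$. Summing gives $\sum_{i\ne j}k(t_i)\le LG(t_j)=\beta L$. Finally, $|B'(t_j)|=(2t_j)^{-1}\exp(-\sum_{i\ne j}k(t_i))$. $\square$

### A.2 Proof of Theorem 4.1

Fix $t\in(0,a)$ and $\delta\in(0,1)$. If $q>0$, let $D=1/q$. If $q=0$, choose $D\ge4/\delta$ so large that $\omega_{1/D}(t)\le\omega_0(t)+\delta$. Components with $\lambda>D$ occur only in the second case.

Apply Section A.1 with $[c_1,c_2]=[1,D]$ and $\beta=1$. Then $G(t)\le\omega(t)+\delta$. Put $b(z)=B(z)/(1+z)^3$.

**Step 1: an operator that accounts for the means.** For $|\mu|\le M$, $\lambda\in[a,D]$ and $\xi\in[0,1]$, expand

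$$
\cosh(\lambda\mu\sqrt{2s})+\xi\sqrt{2s}\,\sinh(\lambda\mu\sqrt{2s})=\sum_{j\ge0}d_js^j.
$$

Here $d_0=1$ and $|d_j|\le C^j/(2j)!$. If $\xi=0$, all $d_j$ are nonnegative. For $f$ holomorphic near $\lambda$, define

$$
T_\xi f(\mu,\lambda)=\varphi_{\mu,\lambda}(0)\sum_{j\ge0}d_j(-1)^jf^{(j)}(\lambda).
$$

Cauchy's estimates give, for each fixed small $r>0$,

$$
|T_\xi f(\mu,\lambda)|\le C_r\max_{|z-\lambda|\le r}|f(z)|.\tag{5}
$$

For $x\ge1$, direct substitution gives

$$
T_{1/x}\big[e^{-zx^2/2}\big](\mu,\lambda)=\varphi_{\mu,\lambda}(0)\,e^{\lambda\mu x-\lambda x^2/2}=\varphi_{\mu,\lambda}(x).\tag{6}
$$

**Step 2: use of the discrepancy.** Let $R$ be a real rational function with all poles in $\operatorname{Re}z<0$ and $|R(i\tau)|\le A(1+|\tau|)^{-3}$. We claim that

$$
\Big|\int_{\lambda\le D}T_\xi\big[e^{-\delta Lz}R(z)\big]\,d(\pi_X-\pi_Y)\Big|\le A\,\epsilon^{1-o(1)}.\tag{7}
$$

By Laplace inversion on the imaginary axis, $e^{-\delta Lz}R(z)=\int_0^\infty h(s)e^{-zs}ds$. The function $h$ is continuously differentiable, vanishes on $[0,\delta L]$, and satisfies $|h|,|h'|\le A$. Set

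$$
\psi(x)=\tfrac12|x|(1+\xi x)\,h(x^2/2).
$$

Pairing $x$ with $-x$ and substituting $s=x^2/2$ yields, for $\lambda\in[a,D]$,

$$
\int\psi\,\varphi_{\mu,\lambda}=\varphi_{\mu,\lambda}(0)\int_0^\infty h(s)e^{-\lambda s}\sum_jd_js^j\,ds=T_\xi\big[e^{-\delta Lz}R\big](\mu,\lambda).
$$

The bound on $d_j$ justifies termwise integration.

The function $\psi$ vanishes for $x^2\le2\delta L$, and $|\psi(x)|\le A(1+x^2)$. By Cauchy–Schwarz, its expectation under a component with $\lambda>D$ is at most $A\epsilon^{\delta D/2-o(1)}\le A\epsilon^{2-o(1)}$ in absolute value. Finally, integration by parts gives

$$
|\mathbb E\psi(X)-\mathbb E\psi(Y)|\le CA\int(1+|x|)^3\min\{\epsilon,Ce^{-ax^2/4}\}\,dx\le A\epsilon^{1-o(1)}.
$$

This proves (7).

**Step 3: wide components have small weight.** Apply (7) with $R=b$ and $\xi=0$.

On $(0,1)$, each of the functions $t_j-z$, $1/(t_j+z)$, $1/(1+z)$ and $e^{-\delta Lz}$ satisfies $(-1)^if^{(i)}\ge0$ for all $i\ge0$. By the Leibniz rule, products of these functions do too. Keeping only the first term of $T_0$, we get

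$$
T_0\big[e^{-\delta Lz}b\big](\mu,\lambda)\ge c\,\epsilon^\delta\,b(\lambda)>0\qquad(a\le\lambda<1).
$$

For $\lambda\in[1,D]$, the same expression has absolute value at most $\epsilon^{1-o(1)}$. This follows from (4), (5) and Lemma A.1, because $r$ may be arbitrarily small.

The measure $\pi_Y$ gives no weight to $\lambda<1$. Hence (7) implies $\int_{\lambda<1}b(\lambda)\,d\pi_X\le\epsilon^{1-\delta-o(1)}$. On $[a,1-r]$ we have $b(\lambda)=\epsilon^{G(\lambda)+o(1)}$, and on $[1-r,D]$ we have $\epsilon^{G(\lambda)}\le\epsilon^{G(1-r)}$. Letting $r\downarrow0$, we obtain

$$
\int_{\lambda\le D}\epsilon^{G(\lambda)}\,d(\pi_X+\pi_Y)\le\epsilon^{1-\delta-o(1)}.\tag{8}
$$

**Step 4: interpolation.** Let $x\ge\sqrt{2\delta L}$ and $y=x^2/2-\delta L\ge0$. Define

$$
R(z)=b(z)\sum_{j=1}^n\frac{e^{-yt_j}}{b'(t_j)(z-t_j)}.
$$

The singularities at the $t_j$ are removable, so all poles of $R$ lie in the left half-plane.

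Let $\Gamma$ be the boundary of $\Omega=\{\operatorname{Re}z>t,\ |z|<H\}$, where $H>D$ is fixed and large enough that $G\le G(t)$ on $\Gamma$. For $z\notin\Gamma$ with $\operatorname{Re}z\ge0$, the residue theorem gives

$$
R(z)=\mathbf 1_\Omega(z)\,e^{-yz}+\frac{b(z)}{2\pi i}\oint_\Gamma\frac{e^{-y\zeta}}{b(\zeta)(z-\zeta)}\,d\zeta.
$$

Put $A_0=\epsilon^{-G(t)}e^{-ty}$. By Lemma A.1, the contour integral has modulus at most $A_0\epsilon^{-o(1)}$, both on the imaginary axis and in a fixed neighborhood of $[a,D]$. Thus (7) applies with $A=A_0\epsilon^{-o(1)}$. Moreover, (5) and (6) give

$$
\big|T_{1/x}\big[e^{-\delta Lz}R\big](\mu,\lambda)-\varphi_{\mu,\lambda}(x)\big|\le A_0\,\epsilon^{G(\lambda)-o(1)}\qquad(a\le\lambda\le D).
$$

Combining this with (7) and (8), and using $t<1$, yields

$$
\Big|\int_{\lambda\le D}\varphi_{\mu,\lambda}(x)\,d(\pi_X-\pi_Y)\Big|\le A_0\,\epsilon^{1-\delta-o(1)}\le\epsilon^{1-\omega(t)-3\delta-o(1)}e^{-tx^2/2}.
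$$

Integrating from $x$ to $\infty$ changes the right side by at most a constant factor. For small $\epsilon$, a component with $\lambda>D$ gives $(x,\infty)$ probability at most $e^{-Dx^2/4}\le\epsilon\,e^{-tx^2/2}$. This proves the required bound for $x\ge\sqrt{2\delta L}$, provided $3\delta<\eta$.

For $0\le x<\sqrt{2\delta L}$, use $\epsilon\le\epsilon^{1-\delta}e^{-tx^2/2}$. For $x<0$, apply the result to $-X$ and $-Y$ and take one-sided limits. $\square$

### A.3 Upper bounds in Theorem 4.2

If $x>0$ and $x^2/(2L)\to\gamma'>0$, then $P(Y>x)$ and $\mathbb E(Y-x)^+$ are both $\epsilon^{\gamma'+o(1)}$. It follows that $\operatorname{VaR}_\alpha(Y)\sim\operatorname{CVaR}_\alpha(Y)\sim\sqrt{2\gamma L}$.

For such $x$, Theorem 4.1 and its integral, optimized over $t$, give

$$
|F_X(x)-F_Y(x)|+|\Delta(x)|\le\epsilon^{\gamma'+\theta(\gamma')-o(1)}\tag{9}
$$

uniformly over $X\in\mathcal B_\epsilon(Y)$.

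Suppose that $\gamma<\gamma_*$. Then $\theta(\gamma')>0$ for $\gamma'$ near $\gamma$, so $P(X>x)\sim P(Y>x)$ at these points. Consequently,

$$
\operatorname{VaR}_\alpha(X)\sim\sqrt{2\gamma L}\quad\text{uniformly over }\mathcal B_\epsilon(Y).\tag{10}
$$

Now (2) and (9) give the upper bound in part 1.

Suppose that $\gamma\ge\gamma_*$, and take any $\gamma'>V(\gamma-1+\omega(a))$. Then $\gamma'>\gamma$, and

$$
\gamma'+\theta(\gamma')\ge1-\omega(a)+a\gamma'>\gamma.
$$

At $x=\sqrt{2\gamma'L}$, (9) therefore gives $\mathbb E(X-x)^+=o(\alpha)$. By (1), $\operatorname{CVaR}_\alpha(X)\le x+o(1)$. This is the upper bound in part 2. $\square$

### A.4 Lower bounds in Theorem 4.2

We prove part 3, which contains both lower bounds. Let $N(\mu_0,1)$ be a component of $Y$ with $|\mu_0|<M$ and weight $p_0>0$. Fix $\rho\in(0,1/3)$. For a function $f$ on $[0,a]$, write

$$
f^*=\max_{0\le t\le a}(\gamma t-f(t)),
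$$

so that $\theta(\gamma)=1-\gamma+\omega^*$.

**Step 1: choice of the potential.** Choose $1<c_1<c_2<1/q$, with $1/0=\infty$, so that $\tilde\omega(t)=\omega_{c_1/c_2}(t/c_1)$ is within $\rho$ of $\omega$ on $[0,a]$. We apply Section A.1, so that $G=\beta\tilde\omega$ on $[0,c_1]$, with $\beta$ chosen as follows.

- If $\gamma>\tilde\omega'(0)$, take $\beta\in[1-\rho,1]$. This case includes every $\gamma\ge1$, and it gives $G\ge\omega-2\rho$ on $[0,a]$.
- If $\gamma\le\tilde\omega'(0)$, take $\beta$ slightly smaller than $\gamma/\tilde\omega'(0)$. Convexity then gives $G^*\le\gamma-G'(0)\le\rho$.

In both cases we can avoid the single value of $\beta$ for which $G'(a)=\gamma$. Since $\omega^*\ge0$, we have

$$
G'(0)<\gamma\ne G'(a),\qquad G^*\le\omega^*+2\rho.\tag{11}
$$

**Step 2: a signed perturbation.** Put $t_0=a$ and define

$$
\Psi(z)=\frac{z}{(a-z)(z+t_1)(z+t_2)B(z)}=\sum_{j=0}^n\frac{w_j}{t_j-z}.
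$$

This partial fraction expansion is valid because $1/B$ vanishes at $-t_1$ and $-t_2$. Since $\Psi(z)=O(z^{-2})$ at infinity and $\Psi(0)=0$,

$$
\sum_jw_j=0,\qquad\sum_j\frac{w_j}{t_j}=0.\tag{12}
$$

By Lemma A.1,

$$
w_0=\epsilon^{-G(a)+o(1)}>0,\qquad|w_j|\le C\epsilon^{-1}\quad(j\ge1).\tag{13}
$$

Let $0\le t<c_1$ with $t\ne a$. Suppose that $u$ is holomorphic on $\operatorname{Re}z>t$, continuous up to the boundary, and $O(|z|^{1/2})$ at infinity. Closing the contour to the right gives

$$
\sum_{j:\,t_j>t}w_ju(t_j)=\frac1{2\pi}\int_{\mathbb R}\Psi(t+i\tau)\,u(t+i\tau)\,d\tau.\tag{14}
$$

Define the signed measure

$$
\sigma=\epsilon^{1+\rho}\sum_{j=0}^nw_j\,N(\mu_0,1/t_j).
$$

By (12), its total mass and its first two moments vanish.

For complex $\zeta$ with $|\arg\zeta|\le\pi/4$, we have $|\bar\Phi(\zeta)|\le1/2$. Indeed, $\bar\Phi(\zeta)=(2\pi)^{-1/2}\int_0^\infty e^{-(\zeta+s)^2/2}ds$, and the integrand has modulus at most $e^{-s^2/2}$.

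Apply (14) with $t=0$ and $u(z)=\bar\Phi(x\sqrt z)$, where $x\ge0$. Since $|\Psi(i\tau)|\le C(1+|\tau|)^{-2}$, we get $|\sigma((\mu_0+x,\infty))|\le C\epsilon^{1+\rho}$. By symmetry about $\mu_0$,

$$
\sup_x|\sigma((-\infty,x])|\le C\epsilon^{1+\rho}.\tag{15}
$$

**Step 3: the perturbed law is a mixture.** Fix $q'\in(q,1/c_2)$. For $|\mu|<M$ and $v>q'$, let $W$ be a Brownian motion started at $\mu$. Let $S$ be the minimum of $v-q'$ and the exit time of $W$ from $(-M,M)$. Write $P_{\mu,v}$ for the law of $(W_S,v-S)$. By the strong Markov property, $P_{\mu,v}$ is a mixing measure for the law $N(\mu,v)$ of $W_v$.

For each Borel set $E$, the function $U(\mu,v)=P_{\mu,v}(E)$ is a nonnegative solution of $\partial_vU=\frac12\partial_\mu^2U$ on $(-M,M)\times(q',\infty)$. Since $q'<1/c_2<1/c_1<1$, the parabolic Harnack inequality gives a constant $\kappa>0$ such that every such solution satisfies

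$$
U(\mu_0,1)\ge\kappa\,U(\mu_0,v)\qquad\text{for all }v\in[1/c_2,1/c_1].
$$

Thus $P_{\mu_0,1}\ge\kappa P_{\mu_0,1/t_j}$ as measures, for every $j\ge1$. Set

$$
\pi=\big(\pi_Y-p_0\delta_{(\mu_0,1)}\big)+\Big(p_0P_{\mu_0,1}-\epsilon^{1+\rho}\sum_{w_j<0}|w_j|P_{\mu_0,1/t_j}\Big)+\epsilon^{1+\rho}\sum_{w_j>0}w_j\delta_{(\mu_0,1/t_j)}.\tag{16}
$$

By (13), negative weights occur only for $j\ge1$, and their total after scaling is $O(L\epsilon^\rho)$. For small $\epsilon$ this is below $\kappa p_0$, so the middle term of (16) is nonnegative.

Hence $\pi$ is a probability measure on $[-M,M]\times[q,V]$. The corresponding mixture $X$ has law $\operatorname{Law}(Y)+\sigma$. It has the same mean and variance as $Y$, and (15) shows that $X\in\mathcal B_\epsilon(Y)$.

**Step 4: the case $\gamma\ge\gamma_*$.** The mixture $X$ contains $N(\mu_0,V)$ with weight at least

$$
\epsilon^{1+\rho}w_0\ge\epsilon^{1-\omega(a)+3\rho+o(1)}.
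$$

Hence $P(X>\sqrt{2\gamma'L})>\alpha$ for small $\epsilon$, whenever $0<\gamma'<V(\gamma-1+\omega(a)-3\rho)$. Since CVaR is at least VaR, a small enough $\rho$ gives the required ratio.

**Step 5: the case $\gamma<\gamma_*$.** Let $x=\operatorname{VaR}_\alpha(X)-\mu_0$. By (10), $x^2/(2L)\to\gamma$. We have

$$
\Delta(\mu_0+x)=\epsilon^{1+\rho}\sum_{j=0}^nw_ju(t_j),\qquad u(z)=\sqrt{\frac z{2\pi}}\int_0^\infty s\,e^{-z(x+s)^2/2}\,ds.
$$

On each half-plane $\operatorname{Re}z\ge t>0$, we have $|u(z)|\le C|z|^{1/2}e^{-x^2\operatorname{Re}z/2}$. Replacing $s$ by $s/x$ in the integral also shows that

$$
\sqrt{2\pi}\,z^{3/2}x^2e^{zx^2/2}u(z)\to1
$$

locally uniformly on $\operatorname{Re}z>0$. We claim that the sum is positive and satisfies

$$
\sum_{j=0}^nw_ju(t_j)=\epsilon^{G^*+o(1)}.\tag{17}
$$

By (11), there are two cases.

*Suppose that $\gamma>G'(a)$.* Then $G^*=\gamma a-G(a)$, and the term $j=0$ is positive and equals $\epsilon^{G^*+o(1)}$. Choose $t$ slightly larger than $a$, so that $\gamma t-G(t)>G^*$. By (14) and $|B(t+i\tau)|\ge B(t)$, the sum of the other terms has modulus at most $\epsilon^{\gamma t-G(t)-o(1)}$. This proves (17) in this case.

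*Suppose that $G'(0)<\gamma<G'(a)$.* Let $t_*\in(0,a)$ solve $G'(t_*)=\gamma$, so that $G^*=\gamma t_*-G(t_*)$. On a small disk about $t_*$, write $\Psi u=e^{L\phi_L}$, with $\phi_L$ holomorphic and real on the real axis. The weak convergence in Lemma A.1 and the asymptotics of $u$ give, uniformly on this disk,

$$
\phi_L(z)\to\int\ln\frac{s+z}{s-z}\,d\nu(s)-\gamma z.
$$

The limit has a critical point at $t_*$ with second derivative $G''(t_*)>0$. Therefore $\phi_L$ has a real critical point $s_L\to t_*$, and $\phi_L(s_L)\to-G^*$.

Use (14) on the line $\operatorname{Re}z=s_L$. For a fixed small $\tau_0$ and $|\tau|\le\tau_0$, Taylor's formula gives $\operatorname{Re}\phi_L(s_L+i\tau)\le\phi_L(s_L)-c\tau^2$. Rescaling $\tau$ by $\sqrt L$ and using dominated convergence, we obtain

$$
\int_{-\tau_0}^{\tau_0}e^{L\phi_L(s_L+i\tau)}d\tau=(1+o(1))\,e^{L\phi_L(s_L)}\sqrt{\frac{2\pi}{LG''(t_*)}}.
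$$

For $|\tau|\ge\tau_0$ we have $|B(s_L+i\tau)|\ge|B(s_L+i\tau_0)|$. The rest of the line therefore contributes at most $\epsilon^{\gamma t_*-G(t_*+i\tau_0)-o(1)}$. This is negligible because $G(t_*+i\tau_0)<G(t_*)$, and (17) follows.

Combining (2), (11) and (17) gives

$$
\operatorname{CVaR}_\alpha(X)-\operatorname{CVaR}_\alpha(Y)\ge\epsilon^{1+\rho+G^*-\gamma+o(1)}\ge\epsilon^{\theta(\gamma)+3\rho+o(1)}.
$$

This is the required bound when $3\rho<\eta$.

**Step 6: reduction to $O(L)$ components.** The first and third terms of (16) have $O(L)$ atoms. The middle term is carried by the three segments $\{\pm M\}\times[q',1]$ and $[-M,M]\times\{q'\}$. On each segment, use Gaussian quadrature to replace it by a positive measure with at most $k$ atoms and the same moments through degree $2k-1$. For $k\ge2$, this preserves the mean and variance of $X$.

Along each segment, $\bar\Phi((x-\mu)/\sqrt v)$ extends holomorphically to a fixed complex neighborhood and is bounded there uniformly in $x\in\mathbb R$. This holds because $\bar\Phi$ is bounded on horizontal strips and on the sectors $|\arg(\pm\zeta)|\le\pi/4$. By Bernstein's theorem, such functions are approximated by polynomials of degree $2k-1$ with uniform error $Ce^{-ck}$.

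The replacement therefore changes $F_X$ by at most $Ce^{-ck}$. Choose $k=O(L)$ so that this is at most $\epsilon^{\gamma+3}$. By (15), the new mixture still lies in $\mathcal B_\epsilon(Y)$. By (3), its CVaR differs from that of $X$ by at most $\epsilon^{3-o(1)}$, which is negligible in Steps 4 and 5. $\square$

### A.5 Proof of Theorem 5.1

The choices $X=Y$ and $\operatorname{Law}(X)=(1-\epsilon)\operatorname{Law}(Y)+\epsilon N(0,V)$ give the lower bound, as in Step 4 above.

For the upper bound, it suffices to show that, for each fixed $\delta>0$ and uniformly over the restricted class,

$$
\pi_X(v\ge1+\delta)\le\epsilon^{1-o(1)}.\tag{18}
$$

Indeed, at $x=\sqrt{2\gamma'L}$, (18) gives

$$
\mathbb E(X-x)^+\le\epsilon^{\gamma'/(1+\delta)-o(1)}+\epsilon^{1+\gamma'/V-o(1)}.
$$

This is $o(\alpha)$ when $\gamma'>\max\{(1+\delta)\gamma,\,V(\gamma-1)\}$. We then apply (1) and let $\delta\downarrow0$.

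To prove (18), add an independent standard Gaussian to both $X$ and $Y$, and let $H$ be the difference of the resulting CDFs. Then $\|H\|_\infty\le\epsilon$, and each derivative of $H$ is bounded by a constant depending only on its order. The Landau–Kolmogorov inequality

$$
\|H^{(j)}\|_\infty\le C_k\|H\|_\infty^{1-j/k}\|H^{(k)}\|_\infty^{j/k}\qquad(j<k),
$$

with $k$ arbitrarily large, gives $\|H^{(j)}\|_\infty\le\epsilon^{1-o(1)}$ for each fixed $j$. In the rest of the proof, $\lambda=1/(1+v)$ denotes the precision after smoothing.

*At most $m$ components.* Some open interval $I\subset(1,1+\delta)$ of length $\delta/(m+1)$ contains no component variance of $X$. Call a component of $X$ or $Y$ narrow if its variance lies to the left of $I$, and wide otherwise. All wide components belong to $X$.

Let $(\mu_i,\lambda_i)$, for $1\le i\le\ell\le2m$, be the parameters of the narrow components. Define the differential operators

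$$
Q_i=\frac d{dx}+\lambda_i(x-\mu_i),\qquad Q=Q_\ell^{2^{\ell-1}}\cdots Q_2^2\,Q_1.
$$

For a polynomial $p$,

$$
Q_i(p\,\varphi_{\mu,\lambda})=\big[p'+((\lambda_i-\lambda)x+\lambda\mu-\lambda_i\mu_i)\,p\big]\varphi_{\mu,\lambda}.
$$

After the first $i-1$ blocks of $Q$ have been applied, the polynomial factor of the $i$th narrow component has degree less than $2^{i-1}$. The $i$th block differentiates this factor $2^{i-1}$ times. Hence $Q$ annihilates every narrow component.

For a wide component, $Q\varphi_{\mu,\lambda}=p\,\varphi_{\mu,\lambda}$, where $p$ has bounded coefficients and leading coefficient $\prod_i(\lambda_i-\lambda)^{2^{i-1}}\ge c>0$. So there is a point $x_0$, depending only on $m,\delta,M,V$, at which $Q\varphi_{\mu,\lambda}(x_0)\ge c'>0$ for all wide components. Therefore

$$
c'\,\pi_X(v\ge1+\delta)\le(QH')(x_0)\le\epsilon^{1-o(1)}.
$$

*Zero means.* For $j=0,1,2$, the derivative $H^{(2j+1)}(0)$ is a fixed nonzero multiple of $\int\lambda^{j+1/2}\,d(\pi_X-\pi_Y)$. The measure $\pi_Y$ is concentrated at $\lambda=1/2$, so

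$$
\int\lambda^{1/2}\big(\lambda-\tfrac12\big)^2\,d\pi_X\le\epsilon^{1-o(1)}.
$$

The integrand is nonnegative, and it is bounded away from zero on $1+\delta\le v\le V$. This gives (18). $\square$
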